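\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[text={5.6in,8.5in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\U}{\operatorname{U}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fz}{\mathfrak z}
\newcommand{\IR}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\IH}{\mathbb H}
\newcommand{\IT}{\mathbb T}
\newcommand{\ep}{\epsilon}

\begin{document}

\title[A Lorentzian Hopf--Rinow theorem]{A Hopf--Rinow theorem for compact homogeneous Lorentzian manifolds with finite fundamental group}
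\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 53C22, 53C50, 53C30; Secondary 53D12, 58E10, 53C17.}
\keywords{Geodesic connectedness, homogeneous Lorentzian manifolds, left-invariant metrics, Stiefel manifolds, generating functions, Maslov index.}

\begin{abstract}
This paper shows that any two points of a compact connected homogeneous Lorentzian manifold with finite fundamental group are joined by infinitely many geodesics. The same holds for an invariant Lorentzian metric on any homogeneous space $M$ of a compact connected Lie group, provided that the form which it induces on $H^1(M,\IR)$ is non-degenerate. Neither this proviso nor the Lorentzian signature can be dropped: a left-invariant Lorentzian metric on $\U(2)$, and a left-invariant metric of index two on $\SU(2)^3$, are complete but not geodesically connected. In arbitrary signature, two given points of $M$ are joined by a geodesic for almost every invariant metric.
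\end{abstract}

\maketitle

\section{Introduction}

This paper is about the existence of geodesics with prescribed end points on a compact homogeneous space $M=G/K$ whose invariant metric is indefinite. The question grows out of the work of Jurdjevic, Markina and Silva Leite~\cite{JMS}. They traced the curves used for interpolation on Stiefel manifolds back to invariant quadratic Hamiltonians on Lie groups, with extremals
\begin{equation}\label{eq:JMS}
g(t)=g_0\,e^{t(P+Q)}e^{-tQ}.
\end{equation}
The invariant forms in their construction need not be definite, and these curves were later placed in a family defined by pseudo-Riemannian metrics~\cite{HMS}. Before the geodesics of such a metric can serve for interpolation, one has to know that some geodesic passes through any two given points, that is, that $M$ is \emph{geodesically connected}.

For a compact Riemannian manifold this is the theorem of Hopf and Rinow, and Serre~\cite{Se} showed that there are infinitely many such geodesics. For an indefinite metric there is nothing to minimize. Marsden~\cite{Ma} proved that compact homogeneous pseudo-Riemannian manifolds are complete. But completeness does not imply connectedness, as is shown by de Sitter space and, for affine connections, by the torus of Bates~\cite{Ba}. Connectedness is known for compact static spacetimes~\cite{Sa}, and for globally hyperbolic stationary spacetimes under completeness assumptions~\cite{CFS}; see the survey~\cite{CS}. These results do not reach the problem considered here. A compact Lorentzian manifold with finite fundamental group has no globally hyperbolic cover, and a homogeneous metric need not have a timelike Killing field.

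The first part of the paper treats geodesic flows that conserve a positive definite norm. In Lorentzian signature we show that conjugate points along null geodesics force geodesic connectedness, see Theorem~\ref{th:exist}. The geodesic is found by a minimax procedure which controls its energy and its Maslov index. The energy alone does not bound the velocity, because the geodesic may be long and almost null, but such a geodesic has a large Maslov index. Theorem~\ref{th:serre} is the corresponding analogue of Serre's theorem.

The second part applies these results to $M=G/K$ with $G$ compact and connected. There the conjugate points come from Killing fields that do not commute. We prove in Theorem~\ref{th:main} that any two points are joined by infinitely many geodesics of an invariant Lorentzian metric, provided that the dual metric is non-degenerate on
\[
H^1(M,\IR)\cong\{\text{closed invariant one-forms on }M\}.
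\]
This covers all compact homogeneous Lorentzian manifolds with finite fundamental group, among them the Lorentzian Stiefel manifolds. In arbitrary signature we obtain a weaker statement, valid for almost every invariant metric, see Theorem~\ref{th:ae}.

The paper ends with two examples built on the curves~\eqref{eq:JMS}. The first shows that the left-invariant Lorentzian metrics on a compact connected Lie group are all geodesically connected exactly when the group is semi-simple or abelian, see Theorem~\ref{th:groups}. In particular, $\U(2)$ carries a complete, homogeneous, stationary Lorentzian metric that is not geodesically connected. We know of no earlier compact complete Lorentzian manifold with this defect. The second example shows that Theorem~\ref{th:main} fails for metrics of index two.

\section{Quadratic Hamiltonians and the two-point problem}

\subsection{Notations and background material}

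All manifolds are connected. A pseudo-Riemannian metric and its dual are both written $(.\,,.)$. A Lorentzian metric has exactly one negative square and at least one positive square. Geodesics are the projections of the orbits of the Hamiltonian flow $\phi^t$ of $H(z)=\frac12(z,z)$, $z\in T^*M$. A non-constant geodesic is \emph{null} if $H=0$, \emph{timelike} if $H<0$, and \emph{causal} in either case. Geodesics that join two given points are parametrized by $[0,1]$, and are counted as distinct when their initial velocities are. The supremum norm of a function is denoted by $\|f\|$.

\begin{definition}\label{def:bounded}
A bounded system consists of a manifold $M=N\times\IR^l$, where $l\ge0$ and $N$ is a closed Riemannian manifold of positive dimension, and a Hamiltonian
\[
H=H_0(q,p)+\langle w,B(q,p)\rangle+\tfrac12\langle\Lambda w,w\rangle,\qquad (q,p)\in T^*N,\quad (v,w)\in T^*\IR^l,
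\]
such that $H_0$ is quadratic in $p$, $B$ is linear in $p$, $\Lambda$ is a constant invertible symmetric matrix, and the Riemannian norm $|p|$ is an integral of motion. The system is Lorentzian if $H$ is the Hamiltonian of a Lorentzian metric.
\end{definition}

The momentum $w$ is also an integral, so the flow is complete and preserves $|z|^2=|p|^2+|w|^2$. Over the interval $[0,1]$ the coordinate $v$ changes by
\begin{equation}\label{eq:dv}
\Delta v=\Lambda w+\int_0^1B\,dt .
\end{equation}
Since $H$ does not depend on $v$, we ignore this coordinate in compactness arguments. Throughout this section $n=\dim M$.

\smallskip
$\bullet$ \emph{The Maslov index.} A path of Lagrangian subspaces along a curve in a cotangent bundle has a Maslov index relative to the vertical subspaces, with values in $\frac12\mathbb Z$. Let $\mu(z,T)$ be the index of the path obtained by transporting the vertical subspace at $z$ by $d\phi^t$, $0\le t\le T$, and let $\mu(z)=\mu(z,1)$. The following facts follow from~\cite{RS}. The constant $c$ depends only on $n$.
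\begin{itemize}
\item[(M1)] $\mu(sz,T)=\mu(z,sT)$ for $s>0$, since $H$ is quadratic.
\item[(M2)] Replacing the initial subspace by another Lagrangian subspace changes the index by at most $c$. Hence
$|\mu(z,T+T')-\mu(z,T)-\mu(\phi^Tz,T')|\le c$.
\item[(M3)] Each $(z,T)$ has a neighborhood on which $\mu$ differs from $\mu(z,T)$ by at most $c$. So $\mu$ is bounded on compact sets.
\item[(M4)] For a geodesic flow, the crossing form at the instant $t$ is $J\mapsto(J'(t),J'(t))$, defined on the Jacobi fields with $J(0)=J(t)=0$. If all crossing forms are non-degenerate, then $\mu(z,T)$ is the sum of their signatures, those at $0$ and $T$ being halved.
\end{itemize}

\smallskip
$\bullet$ \emph{Minimax values.} Let $X$ be a closed manifold. A smooth function $F$ on $X\times\IR^r$ is \emph{quadratic at infinity} if $F-Q$ has bounded differential for some non-degenerate quadratic form $Q$ on $\IR^r$. Its critical set is then compact. We write $\mathcal H(F^a)$ for the homology of $\{F\le a\}$ relative to a very low sublevel set, with coefficients in $\mathbb Z_2$. If $d$ is the index of $Q$, then $\mathcal H_d(F^\infty)=\mathbb Z_2$. The minimax value $\sigma(F)$ is the infimum of those $a$ for which $\mathcal H_d(F^a)$ maps onto this group.

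The \emph{degrees} of a critical point are the integers between its Morse index and the sum of its index and nullity. Under a $C^2$-small perturbation it can give rise only to critical points whose indices are among its degrees. We need three standard properties, see~\cite{Ch,V2}.
\begin{itemize}
\item[(C1)] The level $\sigma(F)$ contains a critical point with $d$ among its degrees.
\item[(C2)] $|\sigma(F)-\sigma(F')|\le\|F-F'\|$.
\item[(C3)] Let $F_\ep$ be a smooth family such that $F_\ep-Q$ has bounded differential in all variables, including $\ep$. If $\partial_\ep F_\ep<0$ at all critical points of each $F_\ep$, then $\sigma(F_\ep)$ is non-increasing.
\end{itemize}
The first follows by approximation with Morse functions. For the last, note that on a compact interval of parameters the flow of $\partial_\ep-C\,\nabla F_\ep$, with $C$ large, does not increase $F$.

\smallskip
$\bullet$ \emph{Generating functions.} Let $f\in C^\infty(X)$, and let $\mathcal L_t$, $0\le t\le1$, be the image of the graph of $df$ under the complete flow of a Hamiltonian $h$ on $T^*X$. By Sikorav's theorem~\cite{Si,Th} there is a smooth family $S_t(x,\xi)$ of functions quadratic at infinity, with $S_0=f+Q$, that generates $\mathcal L_t$. This means that the equation $\partial_\xi S_t=0$ is regular, and that $(x,\xi)\mapsto(x,\partial_xS_t)$ maps its solution set diffeomorphically onto $\mathcal L_t$. Put $S=S_1$. Each solution of $\partial_\xi S=0$ corresponds to an orbit of $h$ that starts on the graph of $df$, and after adding a constant to $S$ we have there
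\begin{equation}\label{eq:action}
S=f(x(0))+\int_0^1(p\,\dot x-h)\,dt .
\end{equation}
The nullity of $\partial_\xi^2S$ is at most $\dim X$. Up to sign, half the difference between the signatures of $\partial^2_\xi S$ and $Q$ is the Maslov index of the tangent spaces of $\mathcal L_t$ along the orbit, see~\cite{V1}.

\subsection{The associated minimax problem}\label{sec:minimax}

Consider a bounded system, two functions $f,u\in C^\infty(N)$, and a vector $v\in\IR^l$. In place of the two-point problem we first study the boundary conditions
\begin{equation}\label{eq:bc}
p(0)=df(q(0)),\qquad p(1)=du(q(1)),\qquad \Delta v=v .
\end{equation}
Choose
\[
R>\|\Lambda^{-1}\|\big(|v|+\max\{|B(q,p)|:\ |p|\le\|df\|\}\big),
\]
and a smooth map $\chi\colon\IR^l\to\IR^l$, periodic with respect to a lattice, such that $\|d\chi\|\le1$ and $\chi(w)=w$ for $|w|\le R$. Let $\IT^l$ be the corresponding torus. We regard $w$ as a position variable and
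\[
h=H_0+\langle\chi(w),B\rangle
\]
as a Hamiltonian on $T^*(N\times\IT^l)$. Its flow preserves $w$ and $|p|$, and is complete. Let $S(q,w,\xi)$ be the generating function associated with $h$ and $f$, and let $d$ be the index of its form $Q$. Since $\Lambda$ is invertible, the function
\begin{equation}\label{eq:F}
F(q,w,\xi)=S(q,w,\xi)-u(q)+\langle w,v\rangle-\tfrac12\langle\Lambda w,w\rangle
\end{equation}
on $N\times\IR^l\times\IR^r$ is quadratic at infinity, with a form of index between $d$ and $d+l$.

\begin{proposition}\label{prop:minimax}
Each critical point of $F$ determines an orbit of $H$ that satisfies~\eqref{eq:bc}. If $z$ is its initial point, then the critical value is
\begin{equation}\label{eq:value}
f(q(0))-u(q(1))+H(z),
\end{equation}
and every degree $j$ of the critical point satisfies
\begin{equation}\label{eq:degree}
\big|\,|j-d|-|\mu(z)|\,\big|\le c_1,\qquad c_1=c+3n .
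\end{equation}
Moreover,
\begin{equation}\label{eq:sigma}
|\sigma(F)|\le\|f\|+\|u\|+\tfrac12|\langle\Lambda^{-1}v,v\rangle| .
\end{equation}
\end{proposition}

\begin{proof}
The equations $\partial_\xi F=0$ and $\partial_qF=0$ give an orbit of $h$ that satisfies the first two conditions in~\eqref{eq:bc}. The momentum conjugate to $w$ starts from zero, so $\partial_wS=-\int_0^1\partial_wh\,dt$. The equation $\partial_wF=0$ therefore reads
\[
\Lambda w+d\chi(w)^*\int_0^1B\,dt=v .
\]
As $|p|\le\|df\|$, it implies $|w|<R$. Hence $\chi$ is the identity near $w$, the orbit defines an orbit of $H$, and $\Delta v=v$ by~\eqref{eq:dv}. By~\eqref{eq:action} the critical value is
\[
f(q(0))-u(q(1))+\int_0^1\big(p\,\dot q+\langle w,\dot v\rangle-H\big)\,dt,
\]
and the integrand equals $H$ because $H$ is quadratic.

Keep $w$ fixed. Then $S_t(\cdot,w,\cdot)$ generates the image of the graph of $df$ in $T^*N$. Its tangent spaces along the orbit, enlarged by the directions $\partial/\partial v$, form a path of Lagrangian subspaces in $T(T^*M)$. This path is transported by $d\phi^t$, and the enlargement does not change the Maslov index. By (M2), the Morse index $i$ of $\partial^2_\xi S$ satisfies $\big||i-d|-|\mu(z)|\big|\le c+n$. The Hessian of $F$ restricts to $\partial_\xi^2S$ on a subspace of codimension $n$, so its degrees lie between $i$ and $i+2n$. This proves~\eqref{eq:degree}.

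Finally, suppose that $u=0$. Then~\eqref{eq:bc} forces $p\equiv0$ and $w=\Lambda^{-1}v$, so every critical value has the form $f(q(0))+\frac12\langle\Lambda^{-1}v,v\rangle$. This gives~\eqref{eq:sigma} for $u=0$, and (C2) gives it in general.
\end{proof}

The conditions~\eqref{eq:bc} will be used with functions that are steep away from one point. The device of gathering all critical points in a small ball comes from the proof that a closed exact Lagrangian submanifold of a cotangent bundle meets every fiber~\cite{LS}.

\begin{lemma}\label{lem:steep}
For each $x\in N$ there is a constant $C$ such that, for every $\rho>0$, some $f\in C^\infty(N)$ satisfies $\|f\|\le C$ and has $|df|\ge1$ outside the ball of radius $\rho$ about $x$.
\end{lemma}

\begin{proof}
Let $U$ be a small closed coordinate ball centered at $x$. A finite set can be moved into the interior of $U$ by a diffeomorphism, so there is a Morse function $f_0$ with all its critical points there. Let $\psi_0\colon N\to N$ be a smooth map that collapses $U$ to $x$, is radial and monotone in a larger coordinate ball, and is the identity near the boundary of that ball and outside it. The maps $\psi_\tau=(1-\tau)\psi_0+\tau\,\mathrm{id}$, $0<\tau\le1$, are diffeomorphisms with a common Lipschitz constant, and they shrink $U$ by the factor $\tau$. Hence $|d(f_0\circ\psi_\tau^{-1})|$ has a positive lower bound outside $\psi_\tau(U)$, independent of $\tau$. A fixed multiple of $f_0\circ\psi_\tau^{-1}$, with $\tau$ small, has the required properties.
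\end{proof}

\subsection{Conjugate points and the existence of geodesics}

From here until the end of this section the system is Lorentzian. Along a causal geodesic $\gamma$ consider the index form
\[
I(Y)=\int\big((Y',Y')-(\mathcal R(Y,\dot\gamma)\dot\gamma,Y)\big)\,dt,
\]
where $\mathcal R$ is the curvature tensor, on the fields $Y\perp\dot\gamma$ that vanish at the ends of an interval. In the null case the fields are taken modulo $\dot\gamma$. The metric is positive definite on these fields, and the Morse index theorem holds: the index of $I$ on $[0,T]$ is the number of instants in $(0,T)$ conjugate to $0$, counted with multiplicity~\cite[Chapter 10]{BEE}.

\begin{lemma}\label{lem:index}
If $z$ is the initial covector of a causal geodesic, then $\mu(z,T)$ is at least the index of $I$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $J\ne0$ be a Jacobi field that vanishes at $0$ and at $t>0$. The affine function $(J,\dot\gamma)$ is zero, so $J'(t)\perp\dot\gamma$. The vector $J'(t)$ is not a multiple of $\dot\gamma(t)$. Otherwise $J(s)$ would be a constant multiple of $(s-t)\dot\gamma(s)$, which is incompatible with $J(0)=0$. Hence $(J'(t),J'(t))>0$, and all crossing forms with $t>0$ are positive definite. The crossing form at $t=0$ is the metric, of signature $n-2\ge0$. It remains to apply (M4).
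\end{proof}

The next estimate replaces the Palais--Smale condition. In elliptic problems, the use of index bounds to recover compactness goes back to~\cite{BL}.

\begin{proposition}\label{prop:apriori}
Suppose that every null geodesic with $p\ne0$ has a pair of conjugate points. Then for each $D$ there is a constant $C_D$ such that
\begin{equation}\label{eq:apriori}
|z|^2\le C_D\,(1+|H(z)|)\qquad\text{whenever}\quad|\mu(z)|\le D\quad\text{and}\quad|\Delta v|\le D .
\end{equation}
If every causal geodesic with $p\neq0$ has a pair of conjugate points, then $|H(z)|$ may be replaced by $\max(H(z),0)$.
\end{proposition}

\begin{proof}
If~\eqref{eq:apriori} fails, there are covectors $z_j$ with $|\mu(z_j)|\le D$ and $|\Delta v|\le D$, such that $|z_j|\to\infty$ and $\zeta_j=z_j/|z_j|$ satisfies $H(\zeta_j)\to0$. By~\eqref{eq:dv} we have $|w_j|\le C(D+|p_j|)$. So $|p_j|\ge\eta|z_j|$ for some $\eta>0$ and all large $j$. Consider the compact invariant set
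\[
\Sigma=\{|z|=1,\ |p|\ge\eta,\ H=0\}.
\]
Since $|z|$, $|p|$ and $H$ are integrals, any neighborhood of $\Sigma$ contains the whole orbit of $\zeta_j$ for large $j$. For the second statement we have instead $\limsup H(\zeta_j)\le0$, and we define $\Sigma$ by $H\le0$. The rest of the argument is the same in both cases.

Let $z\in\Sigma$, and choose $t_i\to\infty$ such that $\phi^{t_i}z$ converges. The limit lies in $\Sigma$ and has the same value of $H$. Its geodesic has conjugate points, so its index form takes a negative value on some interval $[a,b]$. By continuity, the index form of the geodesic of $z$ takes a negative value on $[t_i+a,t_i+b]$ for all large $i$. Lemma~\ref{lem:index} now gives $\mu(z,T)\to\infty$ as $T\to\infty$.

Choose $T_z$ with $\mu(z,T_z)\ge2c+1$. By (M3), $\mu(\cdot,T_z)\ge c+1$ on a neighborhood of $z$. Finitely many such neighborhoods cover $\Sigma$. Let $T$ be the largest of the corresponding times. An orbit segment of duration $t$ that stays in their union can be cut into at least $t/T-1$ pieces of index at least $c+1$, and a remainder of duration less than $T$. By (M1)--(M3),
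\[
\mu(z_j)=\mu(\zeta_j,|z_j|)\ge|z_j|/T-C\longrightarrow\infty,
\]
which is a contradiction.
\end{proof}

We can now prove the basic existence theorem.

\begin{theorem}\label{th:exist}
A Lorentzian bounded system in which every null geodesic with $p\ne0$ has a pair of conjugate points is geodesically connected.
\end{theorem}

\begin{proof}
It suffices to join $(x,0)$ to $(y,v)$. Let $f_\rho$ and $u_\rho$ be the functions of Lemma~\ref{lem:steep} for the points $x$ and $y$. Apply Proposition~\ref{prop:minimax} with $f=sf_\rho$ and $u=su_\rho$, where $s\ge1$. The critical point provided by (C1) gives an orbit that satisfies~\eqref{eq:bc}, and by~\eqref{eq:value}--\eqref{eq:sigma} its initial covector has
\[
|\mu(z)|\le c_1+n,\qquad|H(z)|\le Cs .
\]
Proposition~\ref{prop:apriori} yields $|z|^2\le C's$, where $C'$ depends neither on $s$ nor on $\rho$.

Fix $s>C'$. Then $|p|<s$, so $|df_\rho(q(0))|<1$ and $|du_\rho(q(1))|<1$. Hence $q(0)$ is within $\rho$ of $x$, and $q(1)$ is within $\rho$ of $y$. As $\rho\to0$ the covectors $z$ stay bounded. Any limit point is the initial covector of a geodesic from $(x,0)$ to $(y,v)$.
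\end{proof}

\begin{corollary}\label{cor:stationary}
A compact Lorentzian manifold with a timelike Killing field is geodesically connected if every null geodesic has a pair of conjugate points. This is the case if the Ricci curvature is positive on all non-zero null vectors.
\end{corollary}

\begin{proof}
Take $l=0$. If $Z$ is the Killing field, then the integral $2H+C\,p(Z)^2$ is positive definite for large $C$, and serves as $|p|^2$. The velocity of a null geodesic thus stays in a compact set of non-zero null vectors. If the Ricci curvature is positive on this set, the argument of Myers produces conjugate points.
\end{proof}

\subsection{The number of geodesics}

\begin{theorem}\label{th:serre}
Consider a Lorentzian bounded system with $l=0$ and $N$ simply connected, in which every causal geodesic has a pair of conjugate points. Then, for any $x,y\in N$, the initial covectors of the geodesics from $x$ to $y$ form an unbounded set.
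\end{theorem}

\begin{proof}
Suppose that they all satisfy $|z|<R$. Put
\[
D_0=\sup_{|z|\le R}|\mu(z)|,\qquad D=D_0+2c_1+2,\qquad A=1+\max_{|z|\le R}|H(z)| .
\]
We will compute the homology of one Morse complex in two ways.

A closed Lorentzian manifold has zero Euler characteristic, so $n\ne2,4$. Hence $N$ has a Morse function $u\colon N\to[0,1]$ with one local minimum, one local maximum, and no critical points of index $1$ or $n-1$. For $n=3$ this holds because $N=S^3$, and for $n\ge5$ it follows by handle trading~\cite[\S8]{Mi}. We may assume that its critical points $q_1,\dots,q_m$ have strictly increasing values and lie inside a coordinate ball $U$ about $y$. Let $\psi_\tau$ be the maps from the proof of Lemma~\ref{lem:steep} for this ball.

Let $f\ge0$ be a Morse function that vanishes only at $x$. Let $S$ be the generating function associated with $H$ and $\kappa f$, and set
\[
F(q,\xi)=S(\psi_0(q),\xi)+s\,u(q).
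\]
The constant $s$ will be chosen large, and then $\kappa$ larger still. A critical point $(q,\xi)$ of $F$ gives a geodesic with initial covector $z=\kappa\,df(q_0)$. This geodesic ends at $\psi_0(q)$ with a covector $p$ such that $d\psi_0^*\,p=-s\,du(q)$. The critical value is $\kappa f(q_0)+H(z)+su(q)$, and~\eqref{eq:degree} holds with the same proof.

\smallskip
\emph{The short critical points.} Call a critical point short if $F\le7s$ and $|\mu(z)|\le D$. For such a point $H(z)\le7s$, and the second statement of Proposition~\ref{prop:apriori} gives
\[
|z|^2\le Cs,\qquad H(z)\ge-C,\qquad\kappa f(q_0)\le Cs,
\]
with $C$ independent of $s$ and $\kappa$. If $q$ were outside the interior of $U$, then $|z|=|p|$ would be at least a fixed multiple of $s$, which is impossible for large $s$. So $d\psi_0=0$ at $q$, the point $q$ is one of the $q_j$, and the geodesic ends at $y$.

With $s$ fixed, let $\kappa\to\infty$. Then $q_0\to x$, while $z$ stays bounded. By compactness, all short critical points have $|z|<R$ once $\kappa$ is large. Near $x$ we have $f\le C|df|^2$, so we may also assume that $\kappa f(q_0)\le C|z|^2/\kappa\le1$.

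It follows that the short critical points form a product $\{q_1,\dots,q_m\}\times\Xi$, where $\Xi$ is a set of critical points of $S(y,\cdot)$ with values in $[-A,A]$. Their degrees are within $D_0+c_1$ of $d$. The degrees of all other critical points with $F\le7s$ are more than $D_0+c_1+2$ away from $d$.

Make $S(y,\cdot)$ a Morse function by adding to $F$ a $C^2$-small, compactly supported function of $\xi$. Then make $F$ a Morse function by a perturbation of the same kind, supported away from the sets $\{q_j\}\times\IR^r$. The gap between the degrees persists. So the critical points that come from the short ones span a direct summand $\mathcal C$ of the Morse complex below either of the levels $3s$ and $7s$. In the degrees within $D_0+c_1$ of $d$, the map $\mathcal H(F^{3s})\to\mathcal H(F^{7s})$ is an isomorphism, and both groups equal the homology of $\mathcal C$.

\smallskip
\emph{The first computation.} The flow preserves the zero section. Hence the critical points of each $S_t$ correspond to those of $\kappa f$, and are non-degenerate. For large $\kappa$, only one critical point of $S$ lies below $7s$. Its value is $0$, and its index is $d$ by continuity in $t$. The same is true of $\widetilde F(q,\xi)=S(\psi_\tau(q),\xi)$, $\tau>0$. For small $\tau$ we have $\|F-\widetilde F\|<2s$, and we obtain maps
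\[
\mathcal H(\widetilde F^{s})\to\mathcal H(F^{3s})\to\mathcal H(\widetilde F^{5s})\to\mathcal H(F^{7s}).
\]
The first and third groups are one-dimensional. In the above range of degrees, the composition of any two consecutive maps is an isomorphism. So the homology of $\mathcal C$ is one-dimensional.

\smallskip
\emph{The second computation.} For large $s$ the intervals $su(q_j)+[-A-1,A+1]$ are disjoint, and they define a filtration of $\mathcal C$. Use a product metric whose second factor makes the perturbed function $S(y,\cdot)$ Morse--Smale. Along a gradient line between two generators over the same point $q_j$, the function $F$ drops by at most $2A+2$. Leaving a fixed small neighborhood of $q_j$ would cost a drop proportional to $s$. So the line stays over this neighborhood, where the flow is a product, and its first component is constantly $q_j$. These lines are transversal, so their count is unchanged by a small perturbation of the metric that makes $F$ Morse--Smale.

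Thus the $j$-th quotient of the filtration is a fixed complex $\mathcal E$, shifted by the index of $q_j$. The homology of $\mathcal E$ is not zero, since that of $\mathcal C$ is not. Let $a\le b$ be its lowest and highest degrees. The shift is $0$ for $q_1$, it is $n$ for $q_m$, and it lies between $2$ and $n-2$ for all other points. Hence only the first quotient has homology in degrees up to $a+1$, and only the last has homology in degrees from $b+n-1$ on. By the exact sequences of the filtration, $\mathcal C$ has non-zero homology in the two degrees $a$ and $b+n$. This contradicts the first computation.
\end{proof}

\section{Invariant metrics on compact homogeneous spaces $G/K$}

\subsection{Homogeneous spaces as bounded systems}\label{sec:split}

Let $M=G/K$, where $G$ is compact and connected and $K$ is closed. Fix an $\Ad_G$-invariant inner product $\langle.\,,.\rangle$ on $\fg$. Let $\fz$ be the center of $\fg$, and put
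\[
\fa=\fz\cap\fk^\perp,\qquad\fg_1=\fa^\perp=[\fg,\fg]+\fk .
\]
The closed invariant one-forms on $M$ are the linear forms on $\fg$ that vanish on $\fg_1$. Each class in $H^1(M,\IR)$ contains exactly one of them. The dual of an invariant metric takes constant values on these forms, and so defines a symmetric bilinear form $\Lambda$ on $H^1(M,\IR)\cong\fa^*$.

The universal cover of $G$ is $G_1\times\fa$, where $G_1$ has Lie algebra $\fg_1$. The universal cover of $M$ is therefore $N\times\fa$, where $N$ is a simply connected homogeneous space of $G_1$. The compact group $[G_1,G_1]$ has an open orbit in $N$, so $N$ is compact. If $N$ is a point, then every invariant metric lifts to a constant metric on $\fa$, and the theorems below are obvious. We leave this case aside.

The Hamiltonian of an invariant metric has the form required in Definition~\ref{def:bounded}, with the above $\Lambda$. For $A\in\fg$ let $X_A$ be the associated Killing field. Each geodesic has a constant momentum $L\in\fg$, defined by
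\[
\langle L,A\rangle=(X_A,\dot\gamma).
\]
If $N$ carries the normal homogeneous Riemannian metric, then $|p|$ is the norm of the $\fg_1$-component of $L$, and is an integral of motion. So \emph{the universal cover of $M$ is a bounded system whenever $\Lambda$ is non-degenerate.}

The momentum $L$ is conjugate to an element of $\fk^\perp$. If it is central, then it lies in $\fa$ and $p=0$.

\subsection{Geodesics of Lorentzian metrics}

The following lemma is related to the Riemannian principle that bounded Jacobi fields along a geodesic without conjugate points lie in the Green subspaces~\cite{Eb}. We give a direct proof.

\begin{lemma}\label{lem:conj}
For an invariant Lorentzian metric on $M$, every causal geodesic with $p\ne0$ has a pair of conjugate points.
\end{lemma}

\begin{proof}
The momentum $L$ is not central. Choose a non-zero $A_1\in[L,\fg]$ and put $A_2=[L,A_1]$. Both elements are orthogonal to $L$, and $\langle L,[A_1,A_2]\rangle=|A_2|^2\neq0$. Hence $X_{A_1}$ and $X_{A_2}$ restrict to Jacobi fields $J_1,J_2$ orthogonal to $\dot\gamma$. By the Killing equation their Wronskian is
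\[
W=(J_1',J_2)-(J_1,J_2')=([X_{A_1},X_{A_2}],\dot\gamma)=\pm|A_2|^2 .
\]
Since $M$ is compact, $\omega=(J_1,J_1)+(J_2,J_2)$ is bounded above by a constant $C>0$.

Let $\varphi(t)=\sin(\pi t/T)$ and $Y=\varphi\,e^{i\ep t}(J_1+iJ_2)$ on $[0,T]$. The Jacobi equation and an integration by parts give
\[
I(\operatorname{Re}Y)+I(\operatorname{Im}Y)=\int_0^T\big((\dot\varphi^2+\ep^2\varphi^2)\,\omega-2\ep W\varphi^2\big)\,dt .
\]
For $\ep=W/C$ this is at most $\int_0^T(C\dot\varphi^2-W^2\varphi^2/C)\,dt$, which is negative when $T>\pi C/|W|$. The Morse index theorem completes the proof.
\end{proof}

Everything is now in place for the main result.

\begin{theorem}\label{th:main}
Let $G$ be a compact connected Lie group, and let $M=G/K$ carry an invariant Lorentzian metric for which the form $\Lambda$ on $H^1(M,\IR)$ is non-degenerate. Then any two points of $M$ are joined by infinitely many geodesics, and by at least one in each homotopy class.
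\end{theorem}

\begin{proof}
By Lemma~\ref{lem:conj} and Theorem~\ref{th:exist}, the universal cover is geodesically connected. This gives a geodesic in each homotopy class. If $\fa\ne0$, there are infinitely many classes. If $\fa=0$, Theorem~\ref{th:serre} applies to the universal cover.
\end{proof}

\begin{corollary}\label{cor:finite}
Any two points of a compact homogeneous Lorentzian manifold with finite fundamental group are joined by infinitely many geodesics.
\end{corollary}

\begin{proof}
The universal cover is compact and homogeneous. A connected Lie group that acts transitively on a compact simply connected manifold has a compact subgroup that acts transitively~\cite{Mo}. So Theorem~\ref{th:main} applies to the cover, where the condition on $\Lambda$ is empty.
\end{proof}

Consider, for instance, a Stiefel manifold $\St_k^n(V)$, with $V=\IR^n$, $\IC^n$ or $\IH^n$ and $k<n$. Apart from the circle, these manifolds have finite fundamental groups. So the corollary covers every Lorentzian metric on them that is invariant under $\SO(n)$, $\SU(n)$ or $\Sp(n)$, respectively. Among these are the metrics
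\[
(\dot X,\dot X)=\beta(A,A)+\|\dot X-XA\|^2,\qquad A=X^*\dot X,
\]
where $\|\cdot\|$ is here the Frobenius norm, and $\beta$ is any non-degenerate form with one negative square on the skew-Hermitian $k\times k$ matrices. No invariance of $\beta$, and no explicit formula for the geodesics, is needed.

\subsection{Metrics of arbitrary signature}

Lemma~\ref{lem:index} has no counterpart in higher signature. Proposition~\ref{prop:minimax}, however, makes no assumption on the signature, and it can be combined with the monotonicity argument of Struwe~\cite{St}. The invariant metrics on $M$ form an open subset of a finite-dimensional vector space, and ``almost every'' refers to Lebesgue measure.

\begin{theorem}\label{th:ae}
Let $M=G/K$ with $G$ compact and connected. Two given points of $M$ are joined by a geodesic for almost every invariant pseudo-Riemannian metric. Consequently, for almost every invariant metric the image of the exponential map has full measure.
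\end{theorem}

\begin{proof}
Metrics are parametrized by their Hamiltonians, and almost every invariant Hamiltonian $H$ has a non-degenerate form $\Lambda$. The pairs consisting of a metric and the end point of one of its geodesics from a fixed origin form a countable union of compact sets. By Fubini's theorem, both statements will follow once we show that $(x,0)$ and $(y,v)$ in $N\times\fa$ are joined by the projection of an orbit of $H+\frac\ep2|p|^2$ for almost every $\ep$ in a given compact interval $\mathcal I$.

Take $f=sf_\rho$ and $u=su_\rho$ as in the proof of Theorem~\ref{th:exist}. Repeat the construction of Section~\ref{sec:minimax} with $\ep$ as one more periodic position variable, adding $\frac12\theta(\ep)|p|^2$ to $h$, where $\theta$ is periodic and $\theta(\ep)=\ep$ near $\mathcal I$. This gives a smooth family $F_\ep$ of functions~\eqref{eq:F}, and at their critical points
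\[
\partial_\ep F_\ep=-\tfrac12|p|^2 .
\]
The function $\sigma(\ep)=\sigma(F_\ep)$ is Lipschitz by (C2), and $|\sigma(\ep)|\le Cs$ by~\eqref{eq:sigma}, with $C$ independent of $s$ and $\rho$. It is non-increasing, by (C3) applied to $F_\ep-\eta\ep$ for each $\eta>0$.

Let $\mathcal O\subset\mathcal I$ be the relatively open set of parameters for which all critical points have $|p|>s/2$. Applying (C3) to $F_\ep+\ep s^2/8$, we find that $\sigma'\le-s^2/8$ almost everywhere on $\mathcal O$. So the measure of $\mathcal O$ is at most $16C/s$.

Let $\mathcal I_\rho\subset\mathcal I$ consist of the parameters for which some orbit has $|p|\le s/2$ and $\Delta v=v$, with $q(0)$ and $q(1)$ in the closed balls of radius $\rho$ about $x$ and $y$. By~\eqref{eq:dv}, such orbits lie in a fixed compact set. The sets $\mathcal I_\rho$ are therefore closed, and they shrink as $\rho\to0$. Each contains the complement of the corresponding set $\mathcal O$. Hence their intersection omits a set of measure at most $16C/s$. For $\ep$ in this intersection, compactness gives an orbit with the prescribed end points. It remains to let $s\to\infty$.
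\end{proof}

\section{Left-invariant metrics on compact Lie groups}

Let $G$ be compact and connected, and identify $T^*G$ with $G\times\fg$ by left translations and the inner product $\langle.\,,.\rangle$. With the matrix commutator as the bracket, the equations of a left-invariant Hamiltonian are
\begin{equation}\label{eq:euler}
\dot g=g\,dH(L),\qquad\dot L=[L,dH(L)],
\end{equation}
and they conserve $\Ad_gL$.

\subsection{Groups that are neither semi-simple nor abelian}

Such a group has a non-trivial character $\delta\colon G\to\U(1)$. Its differential is a multiple of $\langle E,\cdot\rangle$ for a unit vector $E\in\fz$. Let $Z\in[\fg,\fg]$ be a unit vector in the direction of a coroot, so that $Z$ is conjugate to $-Z$. Let $\fp$ be the orthogonal complement of $Z$ and $E$. Write $L=P+aZ+bE$ with $P\in\fp$, and define
\begin{equation}\label{eq:example}
H(L)=\tfrac12|P|^2+ab .
\end{equation}
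This is the Hamiltonian of a left-invariant Lorentzian metric. The closed form $\langle E,\cdot\rangle$ lies in the kernel of $\Lambda$.

Here $dH=P+bZ+aE$, and~\eqref{eq:euler} gives $\dot L=(a-b)[Z,L]$. So $a$ and $b$ are constant. Consequently the left-invariant field $Z-E$, which is timelike, is a Killing field. The geodesics from the identity are
\begin{equation}\label{eq:geod}
g(t)=e^{t(P+aZ)}e^{-taZ}\,e^{t(bZ+aE)},\qquad P=P(0),
\end{equation}
and they are defined for all $t$.

\begin{proposition}\label{prop:counter}
If $\Ad_{g_1}Z=-Z$ and $\delta(g_1)\ne1$, then no geodesic of the metric~\eqref{eq:example} joins the identity to $g_1$. Such elements $g_1$ exist.
\end{proposition}

\begin{proof}
Suppose that $g(1)=g_1$. Since $\Ad_{g_1}L(1)=L(0)$,
\[
a=\langle L(1),Z\rangle=\langle L(0),\Ad_{g_1}Z\rangle=-a .
\]
Thus $\langle E,g^{-1}\dot g\rangle=a=0$, and $\delta$ is constant along the geodesic. This contradicts $\delta(g_1)\neq1$. To find $g_1$, take any element that conjugates $Z$ to $-Z$ and multiply it by a suitable $e^{\tau E}$.
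\end{proof}

For $G=\U(2)$ we may take $\delta=\det$, with $Z$ proportional to $\operatorname{diag}(i,-i)$, and
\[
g_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The obstruction then has a simple meaning. The first two factors in~\eqref{eq:geod} form a sub-Riemannian geodesic~\eqref{eq:JMS} on $\SU(2)$. By~\cite{JMS}, its projection on the sphere $\Gr_1^2(\IC)$ has constant geodesic curvature, proportional to $a/|P|$. Only a great circle reaches the antipodal point, whereas $a\ne0$ is needed to change the determinant. The metric is a compact version of the Eisenhart lift~\cite{Ei} of a magnetic flow. In the non-compact, globally hyperbolic setting, the effect of a null Killing field on connectedness was studied in~\cite{BCF}.

\begin{theorem}\label{th:groups}
Let $G$ be a compact connected Lie group of dimension at least two. All left-invariant Lorentzian metrics on $G$ are geodesically connected if and only if $G$ is semi-simple or abelian.
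\end{theorem}

\begin{proof}
If $G$ is semi-simple, then $H^1(G,\IR)=0$ and Theorem~\ref{th:main} applies. If $G$ is abelian, then the geodesics are the translates of the one-parameter subgroups. The remaining case is Proposition~\ref{prop:counter}.
\end{proof}

\subsection{A simply connected example of index two}

Let $G=\SU(2)^3$, and let $e_1,e_2,e_3$ be an orthonormal basis of $\mathfrak{su}(2)$. Write $L=(L_1,L_2,L_3)$, where
\[
L_j=P_j+a_je_3,\quad P_j\perp e_3\quad(j=1,2),\qquad L_3=b_1e_1+b_2e_2+b_3e_3 .
\]
The Hamiltonian
\begin{equation}\label{eq:example2}
H=\tfrac12\big(|P_1|^2+|P_2|^2+b_3^2\big)+a_1b_1+a_2b_2
\end{equation}
has seven positive and two negative squares. Its flow is complete because it preserves $|L|$.

\begin{proposition}
The left-invariant metric~\eqref{eq:example2} on $\SU(2)^3$ is not geodesically connected.
\end{proposition}

\begin{proof}
For $j=1,2$, equation~\eqref{eq:euler} gives $\dot L_j=(b_j-a_j)[P_j,e_3]$, which is orthogonal to $e_3$. So $a_1$ and $a_2$ are constant. Consider a geodesic $(g_1,g_2,g_3)$ from the identity such that both $g_1(1)$ and $g_2(1)$ conjugate $e_3$ to $-e_3$. As in the proof of Proposition~\ref{prop:counter}, we get $a_1=a_2=0$. Then
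\[
g_3^{-1}\dot g_3=a_1e_1+a_2e_2+b_3e_3=b_3e_3,
\]
and $g_3(1)$ is confined to the circle generated by $e_3$.
\end{proof}

Thus Corollary~\ref{cor:finite} does not extend to index two, and ``almost every'' cannot be replaced by ``every'' in the first statement of Theorem~\ref{th:ae}. The points shown to be inaccessible in these examples form sets of measure zero. We do not know whether the exponential map of every invariant metric on a homogeneous space of a compact connected group has dense image.

\begin{thebibliography}{99}

\bibitem{BL}
A.~Bahri, P.-L.~Lions,
{\it Solutions of superlinear elliptic equations and their Morse indices.}
Comm. Pure Appl. Math. {\bf 45} (1992), 1205--1215.

\bibitem{BCF}
R.~Bartolo, A.~M.~Candela, J.~L.~Flores,
{\it Connection by geodesics on globally hyperbolic spacetimes with a lightlike Killing vector field.}
Rev. Mat. Iberoam. {\bf 33} (2017), 1--28.

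\bibitem{Ba}
L.~Bates,
{\it You can't get there from here.}
Differential Geom. Appl. {\bf 8} (1998), 273--274.

\bibitem{BEE}
J.~K.~Beem, P.~E.~Ehrlich, K.~L.~Easley,
{\it Global Lorentzian geometry.}
Second edition, Marcel Dekker, New York, 1996.

\bibitem{CFS}
A.~M.~Candela, J.~L.~Flores, M.~S\'anchez,
{\it Global hyperbolicity and Palais--Smale condition for action functionals in stationary spacetimes.}
Adv. Math. {\bf 218} (2008), 515--536.

\bibitem{CS}
A.~M.~Candela, M.~S\'anchez,
{\it Geodesics in semi-Riemannian manifolds: geometric properties and variational tools.}
In: Recent developments in pseudo-Riemannian geometry, Eur. Math. Soc., Z\"urich, 2008, 359--418.

\bibitem{Ch}
K.-C.~Chang,
{\it Infinite dimensional Morse theory and multiple solution problems.}
Birkh\"auser, Boston, 1993.

\bibitem{Eb}
P.~Eberlein,
{\it When is a geodesic flow of Anosov type? I.}
J. Differential Geom. {\bf 8} (1973), 437--463.

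\bibitem{Ei}
L.~P.~Eisenhart,
{\it Dynamical trajectories and geodesics.}
Ann. of Math. {\bf 30} (1928/29), 591--606.

\bibitem{HMS}
K.~H\"uper, I.~Markina, F.~Silva Leite,
{\it A Lagrangian approach to extremal curves on Stiefel manifolds.}
J. Geom. Mech. {\bf 13} (2021), 55--72.

\bibitem{JMS}
V.~Jurdjevic, I.~Markina, F.~Silva Leite,
{\it Extremal curves on Stiefel and Grassmann manifolds.}
J. Geom. Anal. {\bf 30} (2020), 3948--3978; arXiv:1809.07013.

\bibitem{LS}
F.~Lalonde, J.-C.~Sikorav,
{\it Sous-vari\'et\'es lagrangiennes et lagrangiennes exactes des fibr\'es cotangents.}
Comment. Math. Helv. {\bf 66} (1991), 18--33.

\bibitem{Ma}
J.~Marsden,
{\it On completeness of homogeneous pseudo-Riemannian manifolds.}
Indiana Univ. Math. J. {\bf 22} (1973), 1065--1066.

\bibitem{Mi}
J.~Milnor,
{\it Lectures on the $h$-cobordism theorem.}
Princeton University Press, Princeton, 1965.

\bibitem{Mo}
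D.~Montgomery,
{\it Simply connected homogeneous spaces.}
Proc. Amer. Math. Soc. {\bf 1} (1950), 467--469.

\bibitem{RS}
J.~Robbin, D.~Salamon,
{\it The Maslov index for paths.}
Topology {\bf 32} (1993), 827--844.

\bibitem{Sa}
M.~S\'anchez,
{\it On causality and closed geodesics of compact Lorentzian manifolds and static spacetimes.}
Differential Geom. Appl. {\bf 24} (2006), 21--32.

\bibitem{Se}
J.-P.~Serre,
{\it Homologie singuli\`ere des espaces fibr\'es. Applications.}
Ann. of Math. {\bf 54} (1951), 425--505.

\bibitem{Si}
J.-C.~Sikorav,
{\it Probl\`emes d'intersections et de points fixes en g\'eom\'etrie hamiltonienne.}
Comment. Math. Helv. {\bf 62} (1987), 62--73.

\bibitem{St}
M.~Struwe,
{\it The existence of surfaces of constant mean curvature with free boundaries.}
Acta Math. {\bf 160} (1988), 19--64.

\bibitem{Th}
D.~Th\'eret,
{\it A complete proof of Viterbo's uniqueness theorem on generating functions.}
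Topology Appl. {\bf 96} (1999), 249--266.

\bibitem{V1}
C.~Viterbo,
{\it Intersection de sous-vari\'et\'es lagrangiennes, fonctionnelles d'action et indice des syst\`emes hamiltoniens.}
Bull. Soc. Math. France {\bf 115} (1987), 361--390.

\bibitem{V2}
C.~Viterbo,
{\it Symplectic topology as the geometry of generating functions.}
Math. Ann. {\bf 292} (1992), 685--710.

\end{thebibliography}
\end{document}
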